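# Near-Optimal Separation of Combinations for Parallel Learning of Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The Para-OS algorithm of Tamada, Imoto and Miyano learns an optimal Bayesian network on $n$ nodes by cutting each layer of a dynamic program into tasks. A task computes the results for at most $\binom{k+\sigma}{k}$ node sets of size $k$, and fetches the results for all their subsets of size $k-1$. We show how far this separation can be improved. By the Kruskal–Katona theorem, an average result must be fetched at least $L=(n-k+1)/(\sigma+1)$ times. For fixed $\sigma$, Para-OS exceeds this bound by a factor of order $n^\sigma$ in the middle layers. Using hyperplanes over a finite field, we construct a separation with no redundant calculation that needs at most $9L$ fetches per result for all $k\ge1$ and $1\le\sigma\le n-k$. When $\sigma$ and $L$ tend to infinity, it needs $(1+o(1))L$, uniformly in $k$. We also improve the lower bound: if $k,L\to\infty$ and $L=o(\sigma)$, every separation needs $L+1-o(1)$ fetches per result. Our construction meets this bound up to an additive $o(1)$ for a family of parameters in which $L$ is close to a prime power. The lower bounds apply to algorithms whose tasks compute complete results, as those of Para-OS do.

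**Keywords:** optimal Bayesian network structure, parallel algorithm, Kruskal–Katona theorem, covering design

## 1. Introduction

An optimal Bayesian network can be found by dynamic programming (DP) over the subsets of its $n$ nodes (Ott et al., 2004). The table is exponentially large, so it is natural to spread it over many processors. The result for a set of $k$ nodes depends on the results for its subsets of size $k-1$. Sets that share many such subsets should therefore be processed together.

Tamada et al. (2011) do this with *super-combinations*. A task of their Para-OS algorithm takes $k+\sigma$ nodes and processes all their $k$-subsets. Their Theorem 7, a case of the theorem of Kruskal (1963) and Katona (1968), says that no task of the same size needs fewer inputs. However, their $\binom{n-\sigma}{k}$ tasks overlap heavily. Their Theorem 8 asserts that this many super-combinations are necessary, but its proof shows only that none can be dropped from their particular family. For $n=7$, $k=2$ and $\sigma=1$, the Fano plane uses 7 super-combinations instead of 15. This raises the question of whether a whole layer can be divided into tasks that are nearly as efficient as a single super-combination.

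We measure a separation by its *average fan-out*, the average number of tasks that fetch a result. This is the replication rate of Afrati et al. (2013). Put $m=n-k$ and $L=(m+1)/(\sigma+1)$. The Kruskal–Katona theorem gives the lower bound $L$, and a covering design of density $\mu$ gives the upper bound $\mu L$. For fixed $k$ and $\sigma$, density $1+o(1)$ is possible (Rödl, 1985; Gordon et al., 1996). Afrati and Ullman (2013) study the fan-out directly for $k=2$.

In the DP, however, almost all the work is in layers with $k\approx n/2$. There, greedy covering gives density $1+\ln\binom{k+\sigma}{k}$. Work on Turán systems, whose members are the complements of the blocks of a covering, gives constant density for fixed $\sigma$ (Pikhurko, 2025; see Gao et al., 2026, for $\sigma=1$). It gives density $(1+o(1))\sigma\ln\sigma$ when $\sigma\to\infty$ and $\sigma=o(\sqrt m)$ (Liu and Pikhurko, 2025). All these upper bounds lose an unbounded factor when $k$ and $\sigma$ grow. The hypercube algorithm of Nikolova et al. (2013) avoids redundant calculation in another way. On $2^p$ processors, its average fan-out in the middle layer is about $p/2$.

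Here, we show that the least average fan-out is at most $9L$ for all parameters, and is $(1+o(1))L$ whenever $\sigma,L\to\infty$. For example, the middle layer can be divided into tasks of size at most $2^{0.69n}$ with average fan-out $3+o(1)$. The hypercube mapping has fan-out linear in $n$ at this task size.

We then prove a lower bound beyond Kruskal–Katona. For $k\ge2$ and $\sigma\to\infty$, it shows that a constant factor must be lost if $L$ tends to a finite limit greater than 1. It also identifies the second-order term: for large $k$, and suitable parameters with $L$ near a large prime power, the optimum is $L+1+o(1)$.

The idea of placing the nodes at random points of a finite geometry and intersecting them with hyperplanes comes from the induced coverings of Gordon et al. (1996), who analyze it for fixed $k$ and $\sigma$. We add a rule for choosing among hyperplanes that bounds every fan-out, and a recursion whose analysis does not depend on $k$. The lower bound combines the entropy inequality of Chao and Yu (2024) with a second-moment argument in the spirit of Fisher's inequality (Fisher, 1940).

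Section 2 recalls the DP. Section 3 presents the separation algorithm. Section 4 proves the lower bound and compares the two. Section 5 discusses what remains open, and the appendices prove two lemmas.

## 2. Preliminaries

In this section, we put the optimal search in a form with one item of data for each set of nodes.

### 2.1 Bayesian Network

Let $V$ be a set of $n$ nodes. A local score $s(v,B)$ is given for each $v\in V$ and each candidate parent set $B\subseteq V\setminus\{v\}$. The problem is to find a directed acyclic graph on $V$ that minimizes the sum of the local scores of its nodes.

### 2.2 Optimal Search by Dynamic Programming

Let $F(v,B)$ be the best score of $v$ with parents chosen from $B$. Let $Q(A)$ be the best score of a network on $A$, with $Q(\emptyset)=0$. The recurrences of Ott et al. (2004) are

$$F(v,A\setminus\{v\})=\min\Big\{s(v,A\setminus\{v\}),\ \min_{u\in A\setminus\{v\}}F(v,A\setminus\{u,v\})\Big\},$$

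$$Q(A)=\min_{v\in A}\big\{Q(A\setminus\{v\})+F(v,A\setminus\{v\})\big\}.$$

**Definition 1 (Record)** *The record of $A\subseteq V$ consists of $Q(A)$, the values $F(v,A\setminus\{v\})$ for $v\in A$, and the choices that attain them.*

The record of $A$ is computed from the records of the sets $A\setminus\{u\}$, $u\in A$, and the scores $s(v,A\setminus\{v\})$, $v\in A$. Hence, if every record is computed once, so is every score.

## 3. Separation Algorithm

We first define the cost of a separation and describe a single splitting step. We then apply this step recursively. Unless stated otherwise,

$$k\ge1,\qquad m=n-k,\qquad 1\le\sigma\le m,\qquad L=\frac{m+1}{\sigma+1}.$$

### 3.1 Separation of Combinations

**Definition 2 (Separation and fan-out)** *A separation is a partition of the $k$-subsets of $V$ into families called blocks. It is admissible if every block has at most $\binom{k+\sigma}{k}$ members. The shadow $\partial\mathcal A$ of a block $\mathcal A$ is the family of $(k-1)$-sets contained in some member of $\mathcal A$. The fan-out of a $(k-1)$-set is the number of blocks whose shadow contains it. The average fan-out is*

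$$R=\sum_{\mathcal A}|\partial\mathcal A|\Big/\binom n{k-1},$$

*and $R^*=R^*(n,k,\sigma)$ is its minimum over all admissible separations.*

The task for $\mathcal A$ fetches the records of $\partial\mathcal A$ and computes those of $\mathcal A$. Allowing blocks to overlap would not lower $R^*$, because deleting duplicates never enlarges a shadow. The overlapping tasks of Para-OS have average fan-out

$$L\cdot\binom{n-\sigma}{k}\binom{k+\sigma}{k}\Big/\binom nk .\tag{1}$$

Let $q$ be a prime power. The *degree* of a nonzero vector $f=(f_0,\dots,f_k)\in\mathbb F_q^{k+1}$ is the largest $i$ with $f_i\ne0$. We call $f$ *monic* if that coordinate is 1.

**Theorem 3 (Separation by hyperplanes)** *Let $S\subseteq V$, and assign an arbitrary vector $u_v\in\mathbb F_q^{k+1}$ to each $v\in S$. Put $S_f=\{v\in S:f\cdot u_v=0\}$. For every $k$-set $A\subseteq S$, there is a unique monic vector $f_A$ of least degree with $A\subseteq S_{f_A}$. For every $(k-1)$-set $B\subseteq S$, the vectors $f_{B\cup\{x\}}$, $x\in S\setminus B$, take at most $q+1$ distinct values.*

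**Proof** The condition $A\subseteq S_f$ is a system of $k$ homogeneous linear equations in $k+1$ unknowns, so it has a nonzero solution. Two different monic solutions of the same degree would differ by a nonzero solution of smaller degree. Thus $f_A$ exists and is unique.

The space $\{f:B\subseteq S_f\}$ has dimension at least 2. Let $E_d$ be its subspace on which $f_i=0$ for all $i>d$. Starting from $E_{-1}=\{0\}$, the dimension grows by at most one at each step. We can therefore fix $d$ with $\dim E_d=2$.

For any $x\in S\setminus B$, some nonzero $f\in E_d$ satisfies $f\cdot u_x=0$. Hence $f_{B\cup\{x\}}$ has degree at most $d$, and so it lies in $E_d$. This space contains exactly $q+1$ monic vectors. ■

Grouping the $k$-sets by $f_A$ thus gives fan-out at most $q+1$, however many groups there are. It remains to control the sizes of the groups. One way is to use a code.

**Corollary 4 (Separation from a code)** *Suppose that a linear code over $\mathbb F_q$ has length $n$, dimension $k+1$ and minimum distance $d$. Then there is a separation in which every fan-out is at most $q+1$ and every block lies within a set of at most $n-d$ nodes.*

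**Proof** Take the $u_v$ to be the columns of a generator matrix. Each $S_f$ with $f\neq0$ is the zero set of a nonzero codeword. ■

### 3.2 Recursive Separation

With random vectors, a hyperplane through a given $k$-set contains about $m/q$ further nodes. We should therefore take $q$ slightly larger than $m/\sigma$, and split the few oversized groups again. For the recursive calls, let $q(S)$ be the least power of two that is at least $2(|S|-k+1)/(\sigma+1)+1$. We call this the *default* field size.

---

**Algorithm 1** *Separate*$(\mathcal A,S,q)$

**Input:** a family $\mathcal A$ of $k$-subsets of $S$, and a prime power $q$.

**Output:** a partition of $\mathcal A$ into blocks.

1. If $|S|\le k+\sigma$, output $\mathcal A$ as one block and return.
2. Draw $u_v\in\mathbb F_q^{k+1}$ independently and uniformly for $v\in S$.
3. Compute $f_A$ for each $A\in\mathcal A$ by Gaussian elimination.
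4. For each vector $f$ that occurs, call *Separate*$(\{A\in\mathcal A:f_A=f\},S_f,q(S_f))$.

---

**Theorem 5 (Fan-out of the algorithm)** *Run Algorithm 1 on all $k$-subsets of $V$. It terminates with probability 1, after an expected $O(n^3)$ field operations per $k$-set. Every output block lies within a set of at most $k+\sigma$ nodes. Its average fan-out $R$ satisfies the following bounds.*

*(a) If the first call uses the default field size, then $\mathbb E R\le9L$.*

*(b) If the first call uses any prime power $q\ge m/\sigma$, then*

$$\mathbb E R\le q+1+18L\exp\Big(-\frac{(\sigma-m/q)^2}{2\sigma}\Big).$$

**Proof** If $m=\sigma$, there is one block and $R=1$. Assume that $m>\sigma$. Consider a call with $|S|=k+j$, where $\sigma<j\le m$, and put

$$L_j=\frac{j+1}{\sigma+1},\qquad I_j=L_j\binom{k+j}{k-1}=\frac{k}{\sigma+1}\binom{k+j}{k},$$

$$\rho=\frac q{q-1}\Pr[\mathrm{Bin}(j,1/q)>\sigma].$$

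Call a monic vector $f$ *large* if $|S_f|>k+\sigma$. There are fewer than $q^{k+1}/(q-1)$ monic vectors. For each of them, the events $v\in S_f$ are independent and have probability $1/q$. Hence, for any fixed $k$-set $A\subseteq S$, the expected number of large $f$ with $A\subseteq S_f$ is at most $\rho$. Summing over $A$ gives

$$\mathbb E\sum_{f\text{ large}}\binom{|S_f|}{k}\le\rho\binom{k+j}{k}.\tag{2}$$

For the default field size, Markov's inequality gives

$$\rho\le\frac{j}{(q-1)(\sigma+1)}\le\frac{L_j}{q-1}\le\frac12 .\tag{3}$$

Thus a $k$-set that takes part in a default splitting step takes part in another with probability at most $1/2$. Each step costs $O(n^3)$ field operations per $k$-set. This proves the claims on termination and time. The claim on the blocks follows from line 1.

Let $\Gamma$ be the maximum, over $\sigma<j\le m$ and all input families on $k+j$ nodes, of the expected total shadow size output by a default call, divided by $I_j$. This maximum is finite, since a partition of $\mathcal A$ has total shadow size at most $k|\mathcal A|$.

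Now consider a call with any field size $q$. By Theorem 3, the groups whose $f$ is not large have total shadow size at most $(q+1)\binom{k+j}{k-1}$. Given the vectors $u_v$, a large $f$ contributes at most $\Gamma\frac k{\sigma+1}\binom{|S_f|}{k}$ in expectation. By (2), the expected total is at most

$$\binom{k+j}{k-1}\big(q+1+\Gamma L_j\rho\big).\tag{4}$$

Apply (4) to a default call that attains $\Gamma$, and put $x=(q-1)/L_j$. Since $2L_j+1\le q<4L_j+2$ and $L_j\ge1$, we have $2\le x\le5$. Dividing (4) by $I_j$ and using (3) gives $\Gamma\le x+2+\Gamma/x$. Therefore

$$\Gamma\le x+3+\frac3{x-1}<9,$$

because the middle expression is convex and equals $8$ and $8.75$ at the endpoints. This proves (a).

For (b), apply (4) with $j=m$. A binomial variable $X$ with mean $\mu$ satisfies

$$\Pr[X\ge\mu+t]\le\exp\Big(-\frac{t^2}{2(\mu+t/3)}\Big)\qquad(t\ge0)$$

(Janson et al., 2000, Theorem 2.1). Take $\mu=m/q$ and $t=\sigma-\mu$, and use $\mu+t/3\le\sigma$, $q/(q-1)\le2$ and $\Gamma<9$. ■

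In particular, the separation is admissible. None of its tasks fetches or computes more records than a task of Para-OS with the same $\sigma$.

## 4. Limits of Separation

The construction pays $q+1$ where the Kruskal–Katona bound suggests $q$. In this section, we show that the additional fetch is asymptotically unavoidable. Entropies and mutual informations use natural logarithms.

### 4.1 Lower Bound

Fix a separation. Let $(x_1,\dots,x_k)$ be a uniformly random sequence of distinct nodes, and let $c$ be the block containing $\{x_1,\dots,x_k\}$. Put

$$b_i=\exp H(x_i\mid x_1,\dots,x_{i-1},c).$$

The first lemma is due to Chao and Yu (2024). Appendix A gives their argument with the conditioning on $c$ included.

**Lemma 6 (Successive entropies)** *We have $b_i\ge b_{i+1}+1$ for $1\le i<k$.*

The second lemma concerns edge colorings with few colors at each vertex, which are related to the local colorings of Gyárfás et al. (1987). For $\lambda\ge1$, define

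$$\delta(\lambda)=\max\Big\{\frac{(1-1/\lambda)^4}{400},\ 1-44\lambda^{-1/3}\Big\}.$$

This function is continuous, is at most 1, is positive for $\lambda>1$, and tends to 1 as $\lambda\to\infty$.

**Lemma 7 (Colorings of a complete graph)** *Color the edges of the complete graph on $N\ge2$ vertices, and let $r$ be the average number of colors at a vertex. Let $(x,y)$ be a uniformly random ordered pair of distinct vertices, and let $c$ be its color. For every $\lambda\ge1$,*

$$r\ge\lambda+\lambda\big(I(x;c)-\ln\lambda\big)+\delta(\lambda)-\frac\lambda{N-1}.$$

The proof is in Appendix B. The lemma puts no restriction on the number, sizes or shapes of the color classes. This is what allows us to treat arbitrary blocks.

**Theorem 8 (Lower bound on fan-out)** *We always have $R^*\ge L$. If $k\ge2$, then*

$$R^*\ge L+\Big(1-\frac1k\Big)\Big(\delta(L)-\frac{L+2}{\sigma+1}\Big).$$

**Proof** Take an admissible separation with average fan-out $R$. By the chain rule and the bound on block sizes,

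$$\prod_{i=1}^kb_i=\exp H(x_1,\dots,x_k\mid c)\le k!\binom{k+\sigma}k=\prod_{i=1}^k(\sigma+i).\tag{5}$$

Given $x_1,\dots,x_{k-1}$, the node $x_k$ is uniform on $m+1$ values, and the number of possible values of $c$ is the fan-out of $\{x_1,\dots,x_{k-1}\}$. By Jensen's inequality,

$$\ln b_k\ge\ln(m+1)-H(c\mid x_1,\dots,x_{k-1})\ge\ln\frac{m+1}R .\tag{6}$$

Lemma 6 and (5) imply $b_k\le\sigma+1$. With (6), this gives $R\ge L$.

Now let $k\ge2$ and put $D=R-L\ge0$. By (5), (6) and Lemma 6,

$$\prod_{i=2}^k\frac{b_{k-1}+i-2}{\sigma+i}\le\frac{\sigma+1}{b_k}\le1+\frac DL .$$

If $b_{k-1}=\sigma+2+t$ with $t>0$, the product is at least $1+(k-1)t/(\sigma+k)$. In all cases, therefore,

$$b_{k-1}\le\sigma+2+\eta,\qquad\text{where }\ \eta=\frac{(\sigma+k)D}{(k-1)L}.$$

Let $J=I(x_{k-1};c\mid x_1,\dots,x_{k-2})=\ln\big((m+2)/b_{k-1}\big)$. Then

$$J-\ln L\ge-\ln\frac{\sigma+2+\eta}{\sigma+1}\ge-\frac{1+\eta}{\sigma+1}.\tag{7}$$

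Fix $x_1,\dots,x_{k-2}$. Color each pair of the remaining $m+2$ nodes by the block that contains this pair together with the fixed nodes. The number of colors at a vertex $v$ is the fan-out of $\{x_1,\dots,x_{k-2},v\}$. Apply Lemma 7 with $\lambda=L$ and $N=m+2$, and average over the fixed nodes. The average of $r$ is $R$, and the average of the mutual information is $J$. Using (7), we obtain

$$D\ge\delta(L)-\frac{L(1+\eta)}{\sigma+1}-\frac1{\sigma+1}
=\delta(L)-\frac{L+1}{\sigma+1}-\frac D{k-1}-\frac D{\sigma+1}.$$

If $D\ge1$, the theorem holds because $\delta(L)\le1$. Otherwise, replace the last term by $-1/(\sigma+1)$ and rearrange. ■

Some term like $(L+2)/(\sigma+1)$ is necessary. A Steiner system, in which every $k$-set lies in exactly one chosen $(k+\sigma)$-set, has $R=L$. For $k\ge2$ and $\sigma<m$, Fisher's inequality allows such a system only when $L\ge\sigma+2$. Theorem 8 shows that when $L$ is large but much smaller than $\sigma$, the fan-out stays a definite distance above $L$, even for irregular blocks.

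### 4.2 Optimality Results

**Corollary 9 (Least average fan-out)** *We always have $L\le R^*\le9L$. Along any sequence of parameters, the following hold.*

*(a) If $\sigma\to\infty$ and $L\to\infty$, then $R^*=(1+o(1))L$, uniformly in $k$.*

*(b) If $k\ge2$, $\sigma\to\infty$ and $L\to\lambda$ with $1<\lambda<\infty$, then $\liminf R^*\ge\lambda+\delta(\lambda)/2>\lambda$.*

*(c) If $k\to\infty$, $L\to\infty$ and $L=o(\sigma)$, then $R^*\ge L+1-o(1)$.*

*(d) Let $k\to\infty$, let $q\to\infty$ through prime powers, let $m\ge q^4$, and put $\sigma=\lceil m/q+(m/q)^{3/5}\rceil$. Then $L=q-o(1)$ and*

$$R^*=L+1+o(1).$$

**Proof** The first assertion follows from Theorems 5(a) and 8. Parts (b) and (c) follow from Theorem 8.

For (a), let $q$ be the least prime that is at least $m/(\sigma-\sigma^{2/3})$. The prime number theorem gives $q=(1+o(1))L$. The last term in Theorem 5(b) is at most $18L\exp(-\sigma^{1/3}/2)=o(L)$.

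For (d), put $\mu=m/q\ge q^3$. Since $\mu\le\sigma\le\mu+\mu^{3/5}+1$, we have

$$q\ge L\ge q-3q\mu^{-2/5}\ge q-3q^{-1/5}.$$

Also, $\sigma\le3\mu$. The last term in Theorem 5(b) is thus at most $18q\exp(-\mu^{1/5}/6)=o(1)$, which gives $R^*\le q+1+o(1)$. Part (c) gives the matching lower bound. ■

We next consider the whole search. We also bound the number of tasks, which Tamada et al. (2011) use as the number of communications. A layer with $n-k<\sigma$ is treated as a single block.

**Corollary 10 (Cost of the whole search)** *Let $1\le\sigma<n$, and put $T=n2^{n-1}/(\sigma+1)$. Any choice of admissible separations for $k=1,\dots,n$ fetches at least $T$ records in total. Some choice has all of the following properties.*

- *It fetches at most $9T+2^n$ records, and computes every record and every score once.*
- *Each task in layer $k$ fetches at most $\binom{k+\sigma}{k-1}$ records.*
- *Layer $k$ has at most $18\binom nk/\binom{k+\sigma}k+1$ tasks, whereas at least $\binom nk/\binom{k+\sigma}k$ are necessary.*

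*If $\sigma\to\infty$ and $\sigma=o(n)$, the least total number of fetched records is $(1+o(1))T$.*

**Proof** We have $\sum_{k=1}^n\frac{n-k+1}{\sigma+1}\binom n{k-1}=T$. In a layer with $n-k<\sigma$, the least average fan-out is $1\ge L$. Theorems 8 and 5(a) now give the bounds $T$ and $9T+2^n$.

For the number of tasks, put $K=\binom{k+\sigma}{k-1}$. Start from the blocks of Theorem 5(a), and repeatedly merge two blocks whose shadow sizes sum to at most $K$. This does not increase the total shadow size. No merging occurs if $k=1$. For $k\ge2$, we use the Kruskal–Katona theorem in the form of Lovász (1979): a family of $\binom xk$ sets of size $k$, with $x\ge k$ real, has a shadow of size at least $\binom x{k-1}$. It implies that the merged blocks are admissible.

At the end, all blocks but at most one have shadow size greater than $K/2$. The total shadow size is at most $9K\binom nk/\binom{k+\sigma}k$, which gives the upper bound on their number. The lower bound follows from the limit on block sizes.

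For the last assertion, Corollary 9(a) applies uniformly to the layers with $k\le3n/4$. The other layers have fan-out at most $n$, and so fetch $o(2^n)=o(T)$ records in total. ■

For fixed $\sigma$, summing (1) with weights $\binom n{k-1}$ shows that Para-OS fetches $\Theta(n^{\sigma+1}2^n)$ records. Corollary 10 reduces this to $\Theta(n2^n)$ with the same memory limit per task.

### 4.3 Examples for Large Networks

Let $n$ be even, and take $k=n/2$, $q=2$ and $\sigma=\lceil n/4+n^{2/3}\rceil$. By Stirling's formula, $\binom{k+\sigma}k\le2^{0.69n}$ for large $n$. Theorem 5(b) gives average fan-out at most $3+o(1)$.

The hypercube mapping groups sets by their intersection with $p$ fixed nodes, so it needs $p\ge(0.31-o(1))n$ to reach this block size. A $(k-1)$-set is then needed by a different group for each fixed node that it omits. Its average fan-out therefore exceeds $0.15n$ for large $n$.

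The largest network solved by Tamada et al. (2011) has 32 nodes. A binary linear code of length 32, dimension 17 and minimum distance 8 exists (Cheng and Sloane, 1989). By Corollary 4, the 601,080,390 sets in the layer $k=16$ can be separated into blocks of at most $\binom{24}{16}=735{,}471$ sets, with **every fan-out at most 3**. This corresponds to $\sigma=8$. For these parameters, the lower bound is $L=17/9$, and the value (1) for Para-OS is about 1,700.

## 5. Discussions

We have shown that the efficiency of a single super-combination can be achieved across a whole layer. This holds within a factor of 9 for all parameters, and within $1+o(1)$ when $\sigma$ and $L$ both grow. In combinatorial terms, the $k$-subsets of an $n$-set can be partitioned into families that nearly attain the Kruskal–Katona bound on average, even when $k$ is proportional to $n$. In the range of Corollary 9(d), the remaining loss is $1+o(1)$ fetches per record, and no separation avoids it.

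Our lower bounds assume that a task fetches all the records on which its block depends. They do not cover algorithms that exchange partial minima or prune the search. Algorithm 1 is independent of the data and its output can be reused, but it takes more arithmetic than one run of the recurrences. We have not measured running times. Because our super-combinations vary in length, we obtain no new upper bound on covering numbers with a fixed block length.

We do not determine the best constant for fixed $\sigma$, or the second-order term when $L$ is far from a prime power. The constants in Theorem 8 also make it weak for small $L$. It would be interesting to know whether $q+1$ is the exact limiting optimum for each fixed prime power $q$, when $k=n/2$ and $\sigma$ is just above $m/q$.

## Appendix A. Proof of Lemma 6

**Proof** Put $Y=(x_1,\dots,x_{i-1},c)$ and $p=1/(b_{i+1}+1)$. Using an independent coin, let $z=x_i$ with probability $p$ and $z=x_{i+1}$ otherwise. The block $c$ does not depend on the order of the nodes, so $(Y,z)$ has the same distribution as $(Y,x_i)$. Since $x_i\ne x_{i+1}$, the pair $(x_i,z)$ determines the coin. Hence

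$$\begin{aligned}\ln b_i=H(z\mid Y)&\ge H(z\mid Y,x_i)\\&=-p\ln p-(1-p)\ln(1-p)+(1-p)\ln b_{i+1}\\&=\ln(b_{i+1}+1).\end{aligned}$$

■

## Appendix B. Proof of Lemma 7

**Proof** We first bound the slack in the inequality from below by three nonnegative terms. We then show that these terms cannot all be small.

*Step 1: decomposition.* For each color $i$ that occurs, put

$$a_i(v)=\Pr[c=i\mid x=v],\qquad p_i=\Pr[c=i],\qquad w_i(u,v)=\frac{a_i(u)a_i(v)}{p_i}.$$

Define the positive random variables $U=1/(\lambda a_c(x))$ and $W=w_c(x,y)$. Then $\mathbb EU=r/\lambda$. Since $UW=a_c(y)/(\lambda p_c)$, symmetry gives $\mathbb E\ln(UW)=I(x;c)-\ln\lambda$. With $\psi(t)=t-1-\ln t\ge0$, it follows that

$$\mathbb E\psi(U)+\mathbb E\psi(W)=\frac r\lambda-2+\mathbb EW-\big(I(x;c)-\ln\lambda\big).\tag{8}$$

Let $x',y'$ be independent uniform vertices. Let $Z$ be the sum of $w_i(x',y')$ over all colors $i$ other than the color of $\{x',y'\}$. If $x'=y'$, the sum is over all colors. Since $\mathbb Ew_i(x',y')=p_i$, we have

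$$1=(1-1/N)\,\mathbb EW+\mathbb EZ.$$

As $0\le\mathbb EZ\le1$, this implies $\mathbb EW\le1-\mathbb EZ+1/(N-1)$. Define

$$\Phi=\lambda\big(\mathbb E\psi(U)+\mathbb E\psi(W)+\mathbb EZ\big).$$

By (8),

$$\Phi\le r-\lambda-\lambda\big(I(x;c)-\ln\lambda\big)+\frac\lambda{N-1}.$$

It therefore suffices to prove that $\Phi\ge\delta(\lambda)$.

*Step 2: regular colors.* Fix $0<\varepsilon\le1$. Call $(x,y)$ *bad* if at least one of $\lambda a_c(x)$, $\lambda a_c(y)$ and $W$ lies outside $[e^{-\varepsilon},e^{\varepsilon}]$. Let $\beta$ be the probability of this event. Outside that interval, $\psi\ge e^{-\varepsilon}-1+\varepsilon\ge\varepsilon^2/3$. By Markov's inequality and symmetry,

$$\beta\le\frac3{\varepsilon^2}\big(2\,\mathbb E\psi(U)+\mathbb E\psi(W)\big)\le\frac{6\Phi}{\lambda\varepsilon^2}.\tag{9}$$

Call a color $i$ *regular* if $\lambda^2p_i\in[e^{-3\varepsilon},e^{3\varepsilon}]$. Let $C(v)$ be the set of regular colors $i$ with $\lambda a_i(v)\in[e^{-\varepsilon},e^\varepsilon]$. Because $\sum_ip_i=\sum_ia_i(v)=1$, there are at most $\lambda^2e^{3\varepsilon}$ regular colors, and $|C(v)|\le\lambda e^\varepsilon$.

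If $(x,y)$ is not bad, the identity $p_c=a_c(x)a_c(y)/W$ shows that $c\in C(x)$. Writing $\tau=\mathbb E|C(x)|$, we get $1-\beta\le\tau e^\varepsilon/\lambda$. Hence

$$\tau\ge\lambda(1-\beta-\varepsilon).\tag{10}$$

*Step 3: overlaps.* Put $t=|C(x')\cap C(y')|$. Every color in this intersection has $w_i(x',y')\ge e^{-5\varepsilon}$, and at most one of these colors is omitted from $Z$. Write $(z)_+=\max\{z,0\}$. Since $t\le\lambda e^\varepsilon$,

$$Z\ge e^{-5\varepsilon}(t-1)_+\ge\frac{e^{-6\varepsilon}}\lambda\,t(t-1).$$

For distinct regular colors $i$ and $j$, let $\pi_{ij}=\Pr[i,j\in C(x')]$. The independence of $x'$ and $y'$ gives

$$\mathbb E[t(t-1)]=\sum_{i\ne j}\pi_{ij}^2.$$

Moreover, $\sum_{i\ne j}\pi_{ij}=\mathbb E\big[|C(x')|(|C(x')|-1)\big]$. This is nonnegative and, by Jensen's inequality, at least $\tau(\tau-1)$. It is therefore at least $(\tau-1)_+^2$.

There are at most $\lambda^4e^{6\varepsilon}$ pairs $(i,j)$, so the Cauchy–Schwarz inequality gives

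$$\mathbb E[t(t-1)]\ge e^{-6\varepsilon}(\tau-1)_+^4/\lambda^4.$$

Together with (10), this proves

$$\Phi\ge\lambda\,\mathbb EZ\ge e^{-12\varepsilon}\Big(1-\frac1\lambda-\beta-\varepsilon\Big)_+^4.\tag{11}$$

*Step 4: choice of $\varepsilon$.* First take $\varepsilon=\lambda^{-1/3}$. To prove $\Phi\ge1-44\varepsilon$, we may assume that $\Phi<1$ and $\varepsilon<1/44$. Then (9) gives $\beta\le6\varepsilon$. Since $1/\lambda\le\varepsilon$, inequality (11) gives

$$\Phi\ge e^{-12\varepsilon}(1-8\varepsilon)^4\ge(1-12\varepsilon)(1-32\varepsilon)\ge1-44\varepsilon.$$

Next, put $g=1-1/\lambda$. If $g=0$, then $\Phi\ge g^4/400$ trivially. Otherwise, take $\varepsilon=g/4$. If $\beta\ge g/4$, then (9) gives $\Phi\ge g^3/384$. If $\beta<g/4$, then (11) gives $\Phi\ge e^{-3}(g/2)^4$. In both cases, $\Phi\ge g^4/400$.

Thus $\Phi\ge\delta(\lambda)$. ■
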